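# Indexations without a Nominal System and Calmness Constants for Uncertain Linear Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Cánovas, Henrion, López and Parra transferred calmness constants between uncertain linear systems in $\mathbb R^n$, perturbed in the Hausdorff distance, and systems with a fixed index set. Their indexation has to be rebuilt for each nominal system. We construct a single indexation, whose ranges are the closed convex hulls of the uncertainty sets, which preserves calmness constants and neighborhoods at all nominal systems and is globally Lipschitz. For the Euclidean norm on the coefficients, its Lipschitz constant is at most $\sqrt{2(n+37)/\pi}$, while no such indexation has a constant below $\sqrt{2(n+1)/\pi}$. This determines the optimal constant up to an absolute error tending to zero, whereas the classical parametrization theorem loses a factor 5. For the coefficient norm $\max\{\|a\|_2,|b|\}$, the optimal constant lies between $\sqrt{2n/\pi}$ and $\sqrt{2n/\pi}+7$. For other norms we obtain upper bounds.

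## 1 Introduction

Let $CL(\mathbb R^{n+1})$ be the family of nonempty closed subsets of $\mathbb R^{n+1}$. Each $U\in CL(\mathbb R^{n+1})$ determines an *uncertain linear inequality system*, with feasible set

$$\mathscr F(U):=\{x\in\mathbb R^n\mid a'x\le b\ \text{ for all }(a,b)\in U\},$$

where the prime denotes transposition. Perturbations of $U$ are measured by the Hausdorff distance $d_H$. Most stability results, however, concern systems $\sigma=(a_t,b_t)_{t\in T}$ with a fixed index set $T$, perturbed in the supremum distance $d_\infty$. We write $\mathscr F^T(\sigma)$ for the feasible set of such a system.

The two settings were connected in [4]. Given a nominal set $U_0$, that paper constructs functions $\sigma_U:\mathbb R^{n+1}\to\mathbb R^{n+1}$, with range $U$, such that

$$d_\infty(\sigma_U,\sigma_{U_0})=d_H(U,U_0)\quad\text{for all }U.\tag{1}$$

It follows that $\mathscr F$ at $U_0$ and $\mathscr F^{\mathbb R^{n+1}}$ at $\sigma_{U_0}$ have the same calmness constants [4, Theorems 3.1 and 3.2]. The construction depends on $U_0$, and (1) does not control $d_\infty(\sigma_U,\sigma_V)$ in terms of $d_H(U,V)$. The strategies of [6] and [3, Lemma 3.1] compare two arbitrary sets, but they depend on the pair being compared.

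We look for one indexation that serves all nominal systems and all pairs. This forces us to enlarge the ranges (Example 3.1), and we use the sets $\widehat U:=\operatorname{cl\,conv}U$, which have the same feasible points as $U$. A *convex indexation* is a mapping $\mathscr J:CL(\mathbb R^{n+1})\to(\mathbb R^{n+1})^T$ such that $\operatorname{rge}\mathscr J_U=\widehat U$ for every $U$. Let $\Lambda$ be the infimum, over all $T$ and all convex indexations, of the constants $L$ such that

$$d_\infty(\mathscr J_U,\mathscr J_V)\le L\,d_H(U,V)\quad\text{for all }U,V.\tag{2}$$

The closest earlier work on $\Lambda$ comes from set-valued analysis. In Euclidean $\mathbb R^k$, the Steiner point of compact convex sets has Lipschitz constant

$$S_k:=k\,\mathbb E|\theta_1|\sim\sqrt{2k/\pi},$$

where $\theta$ is uniform on the unit sphere [11]. No selection has a smaller constant [8]. An indexation requires more, namely a selection through *every* point of every set. The parametrization theorem of Ornelas [7] and Aubin and Frankowska [1, Chap. 9] obtains these selections as Steiner points of the sets $\{u\in K\mid |u-t|\le 2d(t,K)\}$; see also [2, Sect. 3]. This truncation costs a factor 5, so the resulting bound is $5S_k$, usually quoted as $5k$. Extension results for partial selections, also with the loss of a constant factor, are given in [9]. Thus the finiteness of $\Lambda$ and its Euclidean order of growth were known.

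We remove the multiplicative loss. Write $|\cdot|$ for the Euclidean norm, and consider two cases, in both of which $\mathbb R^n$ is Euclidean:

- **(E)** $\mathbb R^{n+1}$ carries the Euclidean norm.
- **(M)** $\mathbb R^{n+1}$ carries the norm $\max\{|a|,|b|\}$, which is the choice of [3, 4] for Euclidean variables.

Our main result is that

$$\sqrt{2(n+1)/\pi}\le\Lambda\le\sqrt{2(n+37)/\pi}\qquad\text{in case (E)},\tag{3}$$

$$\sqrt{2n/\pi}\le\Lambda\le\sqrt{2n/\pi}+7\qquad\text{in case (M)}.\tag{4}$$

The two bounds in (3) differ by less than $15/\sqrt{n+1}$.

The paper is organized as follows. Section 3 constructs the indexation, for an arbitrary norm, and proves the upper bounds. Section 4 shows that this one indexation gives the conclusions of [4, Theorems 3.2 and 4.1] at every nominal system, with no loss in constants or neighborhoods. Section 5 proves the lower bounds. It also shows that, in cases (E) and (M), their leading term persists if the condition on ranges is replaced by preservation of feasible sets and calmness moduli. Identity (1) is in general incompatible with continuity (Example 3.2), and Sect. 6 studies the cost of retaining it approximately.

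## 2 Preliminaries

Unless case (E) or (M) is specified, $\mathbb R^n$ and $\mathbb R^{n+1}$ carry arbitrary norms, both denoted by $\|\cdot\|$. We write $\|G\|_2$ for the spectral norm of a matrix $G$, and $e_i$ for the canonical basis vectors. The letter $g$ stands for a standard Gaussian vector in $\mathbb R^k$, and

$$\gamma:=\mathbb E|g_1|=\sqrt{2/\pi}.$$

Since $\gamma=\mathbb E|g|\,\mathbb E|\theta_1|\le\sqrt k\,\mathbb E|\theta_1|$, we have

$$S_k\ge\gamma\sqrt k.\tag{5}$$

### 2.1 Distances between Systems

The extended Hausdorff and Chebyshev distances are

$$d_H(U,V):=\max\Big\{\sup_{u\in U}d(u,V),\ \sup_{v\in V}d(v,U)\Big\},\qquad d_\infty(\sigma_1,\sigma_2):=\sup_{t\in T}\|\sigma_1(t)-\sigma_2(t)\|.$$

Their open balls are denoted by $\mathbb B_H(U;\varepsilon)$ and $\mathbb B_\infty(\sigma;\varepsilon)$. Note that $d_H(\widehat U,\widehat V)\le d_H(U,V)$. We reserve the letter $h$ for the Euclidean Hausdorff distance in $\mathbb R^k$.

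### 2.2 Calmness Constants

Let $\mathcal M:Y\rightrightarrows X$ be a multifunction between (extended) metric spaces, and let $\bar x\in\mathcal M(\bar y)$. Given neighborhoods $V$ of $\bar y$ and $W$ of $\bar x$, we call $\mathcal M$ *calm at $(\bar y,\bar x)$ with constant $\kappa\ge0$ on $V\times W$* if

$$d(x,\mathcal M(\bar y))\le\kappa\,d(y,\bar y)\quad\text{for all }y\in V,\ x\in\mathcal M(y)\cap W.$$

The *calmness modulus* $\operatorname{clm}\mathcal M(\bar y,\bar x)$ is the infimum of these constants over all $V$ and $W$.

### 2.3 Euclidean Projections

For a nonempty closed convex $K\subset\mathbb R^k$, let $d_K$ be the Euclidean distance to $K$ and $P_K$ the Euclidean projection onto $K$. The mapping $P_K$ is nonexpansive, and it is the gradient of the convex function $\frac12(|z|^2-d_K(z)^2)$. It is also constant on the ray from $P_K(z)$ through $z$. Hence, for almost every $z$, the Jacobian $DP_K(z)$ exists, is symmetric, and satisfies

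$$0\preceq DP_K(z)\preceq I,\qquad DP_K(z)\,(z-P_K(z))=0.\tag{6}$$

## 3 An Indexation Strategy without a Nominal System

We first explain which features of [4] a continuous indexation must give up. We then construct a selection that passes through the origin whenever possible, and obtain the indexation by translating it.

### 3.1 Two Obstructions

The first obstruction is classical.

**Example 3.1** No continuous mapping $U\mapsto\sigma_U$ satisfies $\operatorname{rge}\sigma_U=U$ for all $U$. Indeed, let $u_\alpha:=(e_1\cos\alpha,\sin\alpha)$ and $V_\alpha:=\{u_\alpha,-u_\alpha\}$ for $\alpha\in[0,\pi]$. For a fixed index $t$, continuity gives $\sigma_{V_\alpha}(t)=\pm u_\alpha$ with a constant sign. This is impossible, because $V_\pi=V_0$ and $u_\pi=-u_0$.

**Example 3.2** In case (M), no continuous convex indexation $\mathscr J$ satisfies (1) at $U_0:=\{0_n\}\times[0,2]$. For $0<\delta\le1$, consider

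$$U^\pm_\delta:=\operatorname{conv}\{(\pm e_1,1),\ (\mp e_1,1+\delta),\ (0_n,2)\}.$$

Then $d_H(U_\delta^\pm,U_0)=1$, and $(\pm e_1,1)$ is the only point of $U^\pm_\delta$ of norm at most 1. Choose $t$ with $\mathscr J_{U_0}(t)=0$. Identity (1) forces $\mathscr J_{U^\pm_\delta}(t)=(\pm e_1,1)$, although $U^+_\delta$ and $U^-_\delta$ have the same limit as $\delta\downarrow0$.

### 3.2 A Fixed Point of Averaged Projections

Fix a symmetric positive definite $k\times k$ matrix $\Sigma$ with $\|\Sigma\|_2\le1$, and put $\xi:=\Sigma g$. For a nonempty closed convex $K\subset\mathbb R^k$, $m\in\mathbb R^k$ and $R\ge0$, let

$$p(K,m,R):=\mathbb E\,P_K(m+R\xi)\in K.$$

We define $s(K)$ as the solution $s$ of

$$s=p\Big(K,\ -\tfrac14\Sigma^2s,\ \frac{d_K(0)}{\sqrt{10}}\Big).\tag{7}$$

The right-hand side is a $\frac14$-contraction in $s$, so the solution exists and is unique.

Averaging the gradient of a convex function is the idea behind the Steiner point and its functional version [10]. A radius proportional to $d_K(0)$ is borrowed from the construction in [1, 7]. The additional ingredient in (7) is the center $-\frac14\Sigma^2s$. It contracts the variation of $s$ in those directions where a change of radius has an effect.

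**Proposition 3.1** *We have $s(K)\in K$, and $s(K)=0$ if $0\in K$. For all nonempty closed convex sets $K,\widetilde K\subset\mathbb R^k$,*

$$|\Sigma(s(\widetilde K)-s(K))|\le\ell\,h(\widetilde K,K),\qquad\text{where }\ \ell:=\gamma\sqrt{\operatorname{tr}\Sigma^2+36}.$$

*Proof* The inclusion $s(K)\in K$ follows from (7). Since $|P_K(z)|\le d_K(0)+|z|$, equation (7) also gives

$$|s(K)|\le\tfrac43\Big(1+\frac{\mathbb E|\xi|}{\sqrt{10}}\Big)d_K(0).\tag{8}$$

In particular, $s(K)=0$ if $0\in K$.

Fix a unit vector $e$ and a set $K$ with $0\notin K$. In Steps 1–4 we prove that

$$|e'\Sigma(s(\widetilde K)-s(K))|\le\ell\delta+o(\delta)\quad\text{as }\delta:=h(\widetilde K,K)\to0.\tag{9}$$

Since $s(cK)=cs(K)$ for $c>0$, we may assume that $d_K(0)=\sqrt{10}$, so that the radius in (7) is 1. Write

$$s:=s(K),\quad m:=-\tfrac14\Sigma^2s,\quad z:=m+\xi,\quad P:=P_K(z),\quad\phi:=|z-P|,\quad\omega:=\mathbb E|P-m|^2.$$

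*Step 1: the second moment of $\phi$.* Let $q:=P_K(0)$ and $y:=s-m=\mathbb E(P-m)$. Then $|q|=\sqrt{10}$ and $|y|^2\le\omega$. Since $m=-\Sigma^2(4I+\Sigma^2)^{-1}y$, we have $y'm\ge-\frac15|y|^2$. Taking expectations in the projection inequality $(z-P)'(P-q)\ge0$ yields

$$\mathbb E[\xi'P]\ \ge\ \mathbb E[(P-m)'(P-q)]\ =\ \omega+y'(m-q)\ \ge\ \tfrac45\omega-\sqrt{10\omega}.$$

Consequently,

$$\mathbb E\phi^2=\operatorname{tr}\Sigma^2-2\,\mathbb E[\xi'P]+\omega\ \le\ \operatorname{tr}\Sigma^2-\tfrac35\omega+2\sqrt{10\omega}.\tag{10}$$

*Step 2: a correlation estimate.* We claim that

$$\mathbb E\big[\phi\,|w'g|\big]\le\gamma\,|w|\sqrt{\mathbb E\phi^2+1}\quad\text{for all }w\in\mathbb R^k.\tag{11}$$

We may assume that $|w|=1$. The variable $\zeta:=w'g$ is independent of $g-\zeta w$. Since $|\cdot|^2-d_K^2$ is convex and $|\Sigma w|\le1$, the expression $\zeta^2-\mathbb E[\phi^2\mid\zeta]$ is a convex function of $\zeta$. Its odd part is uncorrelated with $|\zeta|$. Its even part is a nondecreasing function of $|\zeta|$, so it has nonnegative covariance with $|\zeta|$. Therefore

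$$\operatorname{Cov}(\phi^2,|\zeta|)\le\operatorname{Cov}(\zeta^2,|\zeta|)=2\gamma-\gamma=\gamma.$$

This means that $\mathbb E[\phi^2|\zeta|]\le\gamma(\mathbb E\phi^2+1)$. Now (11) follows from the Cauchy–Schwarz inequality $(\mathbb E[\phi|\zeta|])^2\le\mathbb E|\zeta|\;\mathbb E[\phi^2|\zeta|]$.

*Step 3: linearization of (7).* For any nonempty closed convex $C$, any $c\in\mathbb R^k$ and any $R>0$, Gaussian integration by parts gives

$$p(C,c,R)=c-\frac1{2R}\,\mathbb E\big[\Sigma^{-1}g\;d_C(c+R\xi)^2\big].\tag{12}$$

The last term is an integral of $d_C^2$ against a kernel that is smooth in $(c,R)$. This kernel and its derivatives have Gaussian decay, locally uniformly in $(c,R)$. Moreover, $|d_{\widetilde K}^2-d_K^2|\le2\delta d_K+\delta^2$. By dominated convergence, the derivatives of $p$ with respect to $(c,R)$ exist and are jointly continuous in $(C,c,R)$ at $(K,m,1)$.

At $(K,m,1)$ these derivatives are

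$$Q:=\mathbb E\,DP_K(z)\succeq0,\qquad v:=\mathbb E[DP_K(z)\,\xi]=\mathbb E[DP_K(z)(P-m)].$$

The last equality uses (6) and $\xi=(z-P)+(P-m)$. Since $DP_K(z)^2\preceq DP_K(z)$, we obtain

$$|u'v|\le\sqrt{\omega\,u'Qu}\quad\text{for all }u\in\mathbb R^k.\tag{13}$$

Now put

$$\tilde s:=s(\widetilde K),\qquad\widetilde R:=d_{\widetilde K}(0)/\sqrt{10},\qquad\Delta:=\tfrac12\big(d_K(z)^2-d_{\widetilde K}(z)^2\big).$$

Then $|\widetilde R-1|\le\delta/\sqrt{10}$ and $|\Delta|\le\delta\phi+\delta^2/2$. By (12),

$$p(\widetilde K,m,1)-p(K,m,1)=\Sigma^{-1}\mathbb E[g\Delta]=O(\delta).$$

Equation (7) and nonexpansiveness give $|\tilde s-s|\le\frac14|\tilde s-s|+O(\delta)$, so $\tilde s-s=O(\delta)$. Expanding $p(\widetilde K,\cdot,\cdot)$ around $(m,1)$, we get

$$\tilde s-s=\Sigma^{-1}\mathbb E[g\Delta]-\tfrac14Q\Sigma^2(\tilde s-s)+(\widetilde R-1)v+o(\delta).$$

With $M:=\Sigma Q\Sigma\succeq0$, this becomes

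$$\big(I+\tfrac14M\big)\Sigma(\tilde s-s)=\mathbb E[g\Delta]+(\widetilde R-1)\Sigma v+o(\delta).\tag{14}$$

*Step 4: proof of (9).* Let $w:=(I+\frac14M)^{-1}e$. Then

$$|w|^2+\tfrac12w'Mw\le\big|w+\tfrac14Mw\big|^2=1.$$

Multiply (14) by $w'$, and apply (11) and (13) with $u=\Sigma w$. This gives $|e'\Sigma(\tilde s-s)|\le N\delta+o(\delta)$, where

$$N:=|w|\,\gamma\sqrt{\mathbb E\phi^2+1}+\sqrt{\tfrac12w'Mw}\,\sqrt{\omega/5}.$$

By the Cauchy–Schwarz inequality, $N^2\le\gamma^2(\mathbb E\phi^2+1)+\omega/5$. Using (10) and maximizing over $\omega\ge0$, we find

$$\frac{N^2}{\gamma^2}\le\operatorname{tr}\Sigma^2+1+2\sqrt{10\omega}-\frac{6-\pi}{10}\,\omega\le\operatorname{tr}\Sigma^2+1+\frac{100}{6-\pi}<\operatorname{tr}\Sigma^2+36.$$

This proves (9).

*Step 5: the global estimate.* Let $K_0,K_1$ be nonempty closed convex sets with $h_0:=h(K_0,K_1)<\infty$. Put $K_\alpha:=\operatorname{cl}((1-\alpha)K_0+\alpha K_1)$ for $\alpha\in[0,1]$. By convexity, $h(K_\alpha,K_\beta)\le|\alpha-\beta|h_0$.

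By (8) and (9), the function $\chi(\alpha):=e'\Sigma s(K_\alpha)$ is continuous. It vanishes on the closed set $Z:=\{\alpha\mid0\in K_\alpha\}$. Outside $Z$, its Dini derivatives are bounded in absolute value by $\ell h_0$. Hence $\chi$ is $\ell h_0$-Lipschitz on every closed interval whose interior misses $Z$.

If $Z$ is empty, apply this to $[0,1]$. Otherwise apply it to $[0,\min Z]$ and $[\max Z,1]$. In both cases $|\chi(1)-\chi(0)|\le\ell h_0$. Since $e$ was arbitrary, the proof is complete. □

### 3.3 The Indexation

Choose invertible $(n+1)\times(n+1)$ matrices $E$ and $F$ such that

$$|Eu|\le\|u\|\le|Fu|\quad\text{for all }u\in\mathbb R^{n+1}.$$

Put $G:=FE^{-1}$, and let $s$ be the selection of Sect. 3.2 for $k=n+1$ and $\Sigma:=(G'G)^{1/2}/\|G\|_2$. We define

$$\mathscr I_U(t):=t+E^{-1}s\big(E(\widehat U-t)\big),\qquad U\in CL(\mathbb R^{n+1}),\ t\in\mathbb R^{n+1}.\tag{15}$$

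**Theorem 3.1** *Let $L_0:=\gamma\sqrt{\operatorname{tr}(G'G)+36\|G\|_2^2}$. Each $\mathscr I_U$ is a Lipschitz retraction of $\mathbb R^{n+1}$ onto $\widehat U$, and*

$$d_H(\widehat U,\widehat V)\le d_\infty(\mathscr I_U,\mathscr I_V)\le L_0\,d_H(\widehat U,\widehat V)\le L_0\,d_H(U,V)$$

*for all $U,V\in CL(\mathbb R^{n+1})$. The matrices $E$ and $F$ can be chosen so that:*

*(i) $L_0=\sqrt{2(n+37)/\pi}$ in case (E);*

*(ii) $L_0\le\sqrt{2n/\pi}+7$ in case (M);*

*(iii) $L_0\le\sqrt{2/\pi}\,(n+19)$ for an arbitrary norm.*

*Proof* By Proposition 3.1, $\mathscr I_U(t)\in\widehat U$ for all $t$, and $\mathscr I_U(t)=t$ for $t\in\widehat U$. Thus $\operatorname{rge}\mathscr I_U=\widehat U$, which implies the first inequality.

For the second, put $K:=E(\widehat U-t)$ and $\widetilde K:=E(\widehat V-t)$. Then $h(K,\widetilde K)\le d_H(\widehat U,\widehat V)$, and

$$\|\mathscr I_U(t)-\mathscr I_V(t)\|\le|G(s(K)-s(\widetilde K))|=\|G\|_2\,|\Sigma(s(K)-s(\widetilde K))|\le L_0\,h(K,\widetilde K).$$

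Since $\mathscr I_U(t)=t+\mathscr I_{U-t}(0)$, the function $\mathscr I_U$ is $(1+L_0)$-Lipschitz.

For (i), take $E=F=I$.

For (ii), take $F=I$ and $E(a,b)=(1+\beta^{-2})^{-1/2}(a,b/\beta)$, where $\beta^2:=1+\sqrt{n/37}$. Then

$$L_0^2/\gamma^2=(1+\beta^{-2})(n+37\beta^2)\le n+2\sqrt{37n}+74\le(\sqrt n+\sqrt{74})^2,$$

and $\gamma\sqrt{74}<7$.

For (iii), John's ellipsoid theorem allows the choice $F=\sqrt{n+1}\,E$. Then $L_0=\gamma\sqrt{(n+1)(n+37)}\le\gamma(n+19)$. □

**Remark 3.1** Take $\Sigma=I$ and use (5). Through every point of every nonempty closed convex subset of Euclidean $\mathbb R^k$ there passes a selection, defined on all such sets, with Lipschitz constant at most $S_{k+36}$. Compared with the Steiner point, prescribing a value and admitting unbounded sets therefore cost no more than 36 extra dimensions.

## 4 Calmness at All Nominal Systems

The factor $L_0$ does not affect calmness constants. The proof is elementary and rests on the distance formula of [5, Lemma 10], which we rederive for both parameter spaces.

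**Theorem 4.1** *Let $\mathscr I$ be given by (15). Let $U_0\in CL(\mathbb R^{n+1})$, $x_0\in\mathscr F(U_0)$, $\kappa\ge0$ and $\varepsilon>0$, and let $W$ be a neighborhood of $x_0$. Suppose that $T\subset\mathbb R^{n+1}$ satisfies $\operatorname{cl\,conv}(T\cap\widehat U_0)=\widehat U_0$, as happens whenever $T\supset U_0$. Put $\sigma_0:=\mathscr I_{U_0}|_T$. The following are equivalent:*

*(i) $\mathscr F$ is calm at $(U_0,x_0)$ with constant $\kappa$ on $\mathbb B_H(U_0;\varepsilon)\times W$;*

*(ii) $\mathscr F^T$ is calm at $(\sigma_0,x_0)$ with constant $\kappa$ on $\mathbb B_\infty(\sigma_0;\varepsilon)\times W$;*

*(iii) statement (ii) holds for the restriction of $\mathscr F^T$ to continuous functions on $T$.*

*Proof* The function $\sigma_0$ is continuous, takes values in $\widehat U_0$ and fixes the points of $T\cap\widehat U_0$. Hence

$$\operatorname{cl\,conv}(\operatorname{rge}\sigma_0)=\widehat U_0.\tag{16}$$

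For $x\in\mathbb R^n$, let $\nu(x)>0$ be the maximum of $a'x-b$ over $\|(a,b)\|\le1$, attained at some $u_x$. Define

$$r(x):=\frac1{\nu(x)}\sup_{(a,b)\in U_0}\max\{a'x-b,0\}\in[0,+\infty].$$

By (16), replacing $U_0$ with $\operatorname{rge}\sigma_0$ changes neither $r$ nor the feasible set.

In each of the three parameter spaces, a system for which $x$ is feasible lies at distance at least $r(x)$ from the nominal one. If $r(x)<\infty$, this bound is attained by subtracting $r(x)u_x$ from all nominal coefficient vectors. Such a translation preserves closedness and continuity. Each of (i)–(iii) is therefore equivalent to

$$d(x,\mathscr F(U_0))\le\kappa\,r(x)\quad\text{for all }x\in W\text{ with }r(x)<\varepsilon.\tag{17}$$

□

**Remark 4.1** (i) The equivalence of (i), (ii) and (17) uses only (16). It holds for any indexed system with that property, and so it contains [4, Theorems 3.2 and 4.1].

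(ii) Let $T\subset\mathbb R^{n+1}$ be compact and convex. Then $U\mapsto\mathscr I_U|_T$ is a bi-Lipschitz embedding of the nonempty closed convex subsets of $T$ into $C(T,\mathbb R^{n+1})$. It preserves all feasible sets and all calmness constants.

## 5 Lower Bounds for Lipschitz Indexations

We need a version of the optimality of the Steiner point [8] that tolerates errors. Its proof follows the classical method of linearizing and averaging over rotations. Let $B$ denote the closed Euclidean unit ball of $\mathbb R^k$.

**Lemma 5.1** *Let $f$ map the nonempty compact convex subsets of $B$ into $\mathbb R^k$. Suppose that $f$ is $L$-Lipschitz with respect to $h$, and that $|f(\{x\})-x|\le\alpha$ for all $x\in B$. Then $L\ge(1-\alpha)S_k$.*

*Proof* Fix a polynomial $\psi$ with $|\psi|\le1$ on $[-1,1]$ and $\mu:=\mathbb E[\theta_1\psi(\theta_1)]>0$. Let $X$ be the space of restrictions to the unit sphere of polynomials of degree at most $\deg\psi$, with the supremum norm. We identify $x\in\mathbb R^k$ with the function $\theta\mapsto x'\theta$ in $X$.

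Fix $0<\rho<\frac12$. Since $X$ is finite-dimensional, uniform closeness in $X$ implies $C^2$-closeness. Hence the constant function $\rho$ has an open neighborhood $O\subset X$ such that each $\varphi\in O$ is the support function of a compact convex set $C_\varphi\subset2\rho B$.

The mapping $\Phi(x+\varphi):=f(x+C_\varphi)$ is well defined and $L$-Lipschitz on the open set $\{x+\varphi\mid|x|<1-2\rho,\ \varphi\in O\}$. By the theorems of Rademacher and Fubini, we can fix $\varphi\in O$ such that $\Phi$ is differentiable at $x+\varphi$ for almost every such $x$. The derivative $A_x:X\to\mathbb R^k$ has norm at most $L$. Put $y(x):=f(x+C_\varphi)$.

For a unit vector $v$, the function $\psi_v(\theta):=\psi(v'\theta)$ lies in the unit ball of $X$. If $v$ is uniform on the sphere, rotation invariance gives $\mathbb E_v[v_i\psi_v(\theta)]=\mu\theta_i$. Thus, for almost every $x$,

$$L\ge\mathbb E_v[v'A_x\psi_v]=\mu\sum_{i=1}^ke_i'A_xe_i=\mu\operatorname{div}y(x).$$

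Moreover, $|y(x)-x|\le\alpha+2\rho L$. Averaging over $(1-2\rho)B$ and applying the divergence theorem, we obtain

$$L\ge\mu k\Big(1-\frac{\alpha+2\rho L}{1-2\rho}\Big).$$

Let $\rho\downarrow0$. Then let $\psi$ tend pointwise to the sign function, so that $\mu k\to S_k$. □

**Theorem 5.1** *Consider case (E) or (M). Let $T$ be any nonempty set, and let $\mathscr J:CL(\mathbb R^{n+1})\to(\mathbb R^{n+1})^T$ satisfy (2).*

*(i) If $\mathscr J$ is a convex indexation, then $L\ge S_{n+1}$ in case (E) and $L\ge S_n$ in case (M). Consequently, (3) and (4) hold.*

*(ii) Let $n\ge2$, and make no assumption on the ranges. Suppose that $\mathscr F^T(\mathscr J_U)=\mathscr F(U)$ for every singleton $U$, and that*

$$\operatorname{clm}\mathscr F^T(\mathscr J_{U_0},0_n)\le\operatorname{clm}\mathscr F(U_0,0_n)\quad\text{for }U_0:=\{(e_n,0)\}.$$

*Then $L\ge S_{n-1}\ge\sqrt{2(n-1)/\pi}$.*

*Proof* (i) Fix $t\in T$ and apply Lemma 5.1 with $\alpha=0$. In case (E), take $f(C):=\mathscr J_C(t)$. In case (M), let $f(C)$ consist of the first $n$ coordinates of $\mathscr J_{C\times\{0\}}(t)$. Together with (5) and Theorem 3.1, this proves (3) and (4).

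(ii) Let $y\in\mathbb R^{n-1}$ and $U=\{(y,1,0)\}$. Every inequality of $\mathscr J_U$ is valid on the half-space $\mathscr F(U)$. Hence

$$\mathscr J_U(t)=\big(\lambda_t(y)\,y,\ \lambda_t(y),\ b_t(y)\big)\quad\text{with }\lambda_t(y)\ge0,\ b_t(y)\ge0.$$

We use criterion (17), noting that $\nu(x)\to1$ as $x\to0_n$. Applied to $U_0$, it gives $\operatorname{clm}\mathscr F(U_0,0_n)=1$. Applied to the system $\mathscr J_{U_0}$ at the points $x=\tau e_n$ with $\tau\downarrow0$, it shows that the assumption on the moduli forces $\sup_t\lambda_t(0)\ge1$.

Fix $t$ with $\lambda:=\lambda_t(0)>0$, and let $\delta>0$. For a nonempty compact convex subset $C$ of the unit ball of $\mathbb R^{n-1}$, let $f(C)$ consist of the first $n-1$ coordinates of

$$(\delta\lambda)^{-1}\mathscr J_{\delta C\times\{(1,0)\}}(t).$$

Then $f$ is $(L/\lambda)$-Lipschitz, and $f(\{y\})=\lambda_t(\delta y)\,y/\lambda$. By (2), $|\lambda_t(\delta y)-\lambda|\le L\delta$ for $|y|\le1$. Lemma 5.1 now gives

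$$L/\lambda\ge(1-L\delta/\lambda)\,S_{n-1}.$$

Let $\delta\downarrow0$ and take the supremum over $t$. □

## 6 Indexations Anchored at a Nominal System

If one nominal system is of special interest, identity (1) can be retained up to a factor $1+\eta$, together with a Lipschitz estimate for all pairs. In case (M), the best constant in that estimate has order $\sqrt n/\eta$ for the worst nominal system. The upper bound combines Theorem 3.1 with a truncation of the kind used in [1, 7].

**Theorem 6.1** *Let $0<\eta\le\frac14$, and let $L_0$ be as in Theorem 3.1.*

*(i) For any norm and any $U_0\in CL(\mathbb R^{n+1})$, there is a convex indexation $\mathscr J$ that satisfies (2) with $L=6L_0/\eta$ and*

$$d_\infty(\mathscr J_U,\mathscr J_{U_0})\le(1+\eta)\,d_H(U,U_0)\quad\text{for all }U.\tag{18}$$

*(ii) In case (M), with $U_0=\{0_n\}\times[0,2]$, every convex indexation satisfying (2) and (18) has $L\ge S_n/(4\eta)$.*

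*Proof* (i) Put $T:=\widehat U_0\times\mathbb R^{n+1}$ and $\rho_U:=d_H(\widehat U,\widehat U_0)\in[0,+\infty]$. For $(u,t)\in T$, define

$$K_U(u):=\{x\in\widehat U\mid\|x-u\|\le(1+\eta)\rho_U\},\qquad\mathscr J_U(u,t):=\mathscr I_{K_U(u)}(t).$$

The sets $K_U(u)$ are nonempty, closed and convex, and they cover $\widehat U$. Thus $\mathscr J$ is a convex indexation. Since $K_{U_0}(u)=\{u\}$, it satisfies (18).

By Theorem 3.1, it remains to show that $d_H(K_U(u),K_V(u))\le6\delta/\eta$ whenever $\delta:=d_H(U,V)<\infty$. This is clear if $\rho_U=\rho_V=+\infty$. Otherwise both numbers are finite and differ by at most $\delta$.

Given $x\in K_U(u)$, choose $y,q\in\widehat V$ with $\|x-y\|\le\delta$ and $\|q-u\|\le\rho_V$. Then

$$c:=\|y-u\|-(1+\eta)\rho_V\le(2+\eta)\delta.$$

If $c\le0$, then $y\in K_V(u)$. If $c>0$, the point $y+\frac{c}{\eta\rho_V+c}(q-y)$ belongs to $K_V(u)$, and its distance to $y$ is at most

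$$c\,\frac{(2+\eta)\rho_V+c}{\eta\rho_V+c}\le\frac{(2+\eta)^2}{\eta}\,\delta.$$

In both cases $d(x,K_V(u))\le\big(1+(2+\eta)^2/\eta\big)\delta\le6\delta/\eta$. Exchanging $U$ and $V$ completes the proof of (i).

(ii) For a nonempty compact convex subset $C$ of the unit ball of $\mathbb R^n$, consider the compact convex set

$$U(C):=\{(a,b)\mid|a|\le1,\ 1+2\eta\,d_C(a)\le b\le2\}.$$

Then $d_H(U(C),U_0)\le1$ and $d_H(U(C),U(\widetilde C))\le2\eta\,h(C,\widetilde C)$.

Choose $t$ with $\mathscr J_{U_0}(t)=0$, and write $\mathscr J_{U(C)}(t)=(f(C),b(C))$. By (2), $f$ is $2\eta L$-Lipschitz. By (18), $b(C)\le1+\eta$, so $d_C(f(C))\le\frac12$. Lemma 5.1 with $\alpha=\frac12$ gives $2\eta L\ge S_n/2$. □

**Remark 6.1** The exact value of $\Lambda$ in a fixed dimension is not determined here, and the constants 37 and 7 in (3) and (4) are not claimed to be best possible. Outside cases (E) and (M), we make no claim of optimality for Theorem 3.1.
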